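\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{\textbf{A short proof of the coherent-state bounds}\\
\textbf{on the locking capacity of a quantum channel}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum data locking hides a long message from every measurement of an
eavesdropper by means of a short secret key. Guha \textit{et al.} bounded the
strong locking capacity of any channel, and the weak locking capacity of the
pure-loss bosonic channel, when the key is sublinear and each codeword is a
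coherent state determined by the message and the key. Their proof rests on an
additivity theorem and a Gaussian optimization involving the Wehrl entropy. We
obtain both bounds from the linear independence of coherent states and a
counting argument. The proof shows more: for these encodings both capacities are
zero, except for weak locking at unit transmissivity, where the bound is the
ordinary Holevo bound. This proof uses the original security criterion, which
constrains every measurement outcome. A second short proof, from the
Cauchy--Schwarz and Jensen inequalities, reaches the same conclusion assuming
only that heterodyne detection reveals a sublinear amount of information.
\end{abstract}

\section{Introduction}

A classical cipher whose output is independent of the message needs as many keys
as there are messages \cite{S49}. The reason is a count: a ciphertext decrypts
to one message per key, and yet it has to leave all messages plausible. Quantum
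ciphers can evade this count if secrecy is demanded only of the outcomes of the
eavesdropper's measurements. This is the \textit{locking effect} \cite{DHLST04},
and over a noiseless channel it allows a key whose length does not depend on
that of the message \cite{FHS13}.

Lloyd asked whether the effect can be realized with coherent states \cite{QEM}.
Guha, Hayden, Krovi, Lloyd, Lupo, Shapiro, Takeoka, and Wilde \cite{G14}
introduced the locking capacities of a quantum channel and proved that
coherent-state encodings are severely limited. Such encodings lock at most
$\log_2 e$ bits per mode against an eavesdropper who holds the channel input.
Against one who holds the environment of a pure-loss channel, they exceed the
private capacity by at most $\log_2 e$ bits per mode. We take this pair of
bounds, restated as Theorem~\ref{thm:main} below, as the main theorem of
Ref.~\cite{G14}.

The original proof has four stages. A general converse bounds the rate by a
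difference of two informations. Heterodyne detection turns this into a
difference between a von Neumann entropy and a Wehrl entropy. An additivity
theorem for degraded wiretap channels, based on strong subadditivity, reduces
the problem to one mode. Lastly, thermal states are shown to solve the one-mode
problem. The bound for weak locking also invokes the energy-constrained quantum
capacity of the pure-loss channel. Lupo, Wilde, and Lloyd later followed the
same four stages for data hiding \cite{LWL16}, and we know of no shorter proof
in the literature.

Our observation is that Shannon's count applies to coherent states almost
unchanged. Distinct coherent states are linearly independent, so an eavesdropper
can identify the transmitted amplitude without error, with some nonzero
probability. The amplitude then plays the part of a classical ciphertext. The
link between linear independence and unambiguous discrimination is due to
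Chefles \cite{C98}, and such measurements are familiar attacks on coherent-state
cryptography \cite{DJL00,vE02,HSFK05}. Closest in spirit is Winter's remark that
a security criterion imposed on every outcome is very restrictive, to the point
of giving the erasure channel zero private capacity \cite[Remark~1]{W17}. In
view of that remark, we also give a proof that does not depend on such a
criterion.

\section{Summary of results}

Section~\ref{sec:review} recalls the definitions of Ref.~\cite{G14} and the
theorem to be proved. As in that work, each codeword is a coherent state
determined by the message and the key.

Section~\ref{sec:proof} contains the whole proof of the theorem. Under the
original security criterion, and provided that the eavesdropper receives a
nonzero fraction of the light, a protocol with error and security parameter
$\varepsilon$ needs at least $1-3\varepsilon/2$ times as many keys as messages.
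A sublinear key therefore forces the rate to vanish, at any photon number. In
particular, such protocols do not achieve the strong locking bound at any
positive photon number, a question that Ref.~\cite{G14} left open.

The remaining material is not needed for the theorem as stated. It is included
because the original method also works under weaker hypotheses, and we do not
wish to lose that generality. Section~\ref{sec:het} shows that the rate still
vanishes if security means only that heterodyne detection yields $o(n)$ bits
about the message in $n$ channel uses. The appendix allows the sender unlimited
private randomness. In that setting we do not claim that the rate vanishes, but
we recover the original bounds without an additivity theorem.

\section{Notation}

Logarithms are to base two. We write $H$ for the Shannon or von Neumann entropy,
$I(\,\cdot\,;\,\cdot\,)$ for mutual information, and $D$ for relative entropy.
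The accessible information is the supremum, over the eavesdropper's
measurements, of the mutual information between the message and the outcome. The
function $g(x)\equiv(x+1)\log(x+1)-x\log x$ satisfies
\begin{equation}
0\leq g(x)-\log(1+x)=x\log(1+1/x)\leq\log e .\label{eq:g}
\end{equation}

For $\alpha\in\mathbb{C}^n$, with Euclidean norm $|\alpha|$, the $n$-mode
coherent state of amplitude $\alpha$ is denoted by $|\alpha\rangle$. Its total
photon number is Poisson distributed with mean $|\alpha|^2$, and heterodyne
detection of it gives an outcome $y\in\mathbb{C}^n$ with density
$\pi^{-n}e^{-|y-\alpha|^2}$. Finitely many coherent states with distinct
amplitudes are linearly independent, because they are eigenvectors with distinct
eigenvalues of a generic linear combination of the annihilation operators.

On input $|\alpha\rangle$, the pure-loss channel of transmissivity $\eta$
delivers $|\sqrt{\eta}\,\alpha\rangle$ to the receiver and
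$|\sqrt{1-\eta}\,\alpha\rangle$ to the environment.

\section{Review of coherent-state locking}\label{sec:review}

The message $M$ and the key $K$ are independent and uniform on finite sets $\cM$
and $\cK$. Alice sends a coherent state $|\alpha_{M,K}\rangle$ through $n$ uses
of a channel $\cN$. Bob knows the key value $k$ and decodes with a POVM
$\{\Lambda^{(k)}_m\}_{m}$. It is convenient to refer his measurement to the
channel input, by setting
\[
F_{m,k}\equiv(\cN^{\otimes n})^{\dag}(\Lambda^{(k)}_m),
\qquad\text{so that}\qquad
F_{m,k}\geq0,\quad\sum_m F_{m,k}=I .
\]
Eve does not know the key. In \textit{strong} locking she holds the channel
input, and in \textit{weak} locking she holds the channel environment. In both
cases of interest her state is $|\sqrt{b}\,\alpha_{M,K}\rangle$, where
\[
b\equiv
\begin{cases}
1 & \text{for strong locking over any channel,}\\
1-\eta & \text{for weak locking over the pure-loss channel.}
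\end{cases}
\]

\begin{definition}[Coherent-state locking protocol \cite{G14}]\label{def:protocol}
The codewords and decoders above form an $(n,R,\varepsilon)$ protocol, with
$nR=\log|\cM|$, if the following conditions hold.
\begin{enumerate}
\item Bob's success probability satisfies
\begin{equation}
P\equiv\frac{1}{|\cM||\cK|}\sum_{m,k}
\langle\alpha_{m,k}|F_{m,k}|\alpha_{m,k}\rangle\geq1-\varepsilon .
\label{eq:correct}
\end{equation}
\item For each measurement by Eve and each outcome $y$ that can occur,
\begin{equation}
\sum_m\left|p_{M|Y}(m|y)-\frac{1}{|\cM|}\right|\leq\varepsilon .
\label{eq:secure}
\end{equation}
\end{enumerate}
The protocol has mean photon number at most $N_S$ if
$\mathbb{E}|\alpha_{M,K}|^2\leq nN_S$.
\end{definition}

A rate $R$ is achievable if, for all $\delta,\varepsilon>0$ and all large $n$,
there are $(n,R-\delta,\varepsilon)$ protocols with $\log|\cK|=o(n)$. Let
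$L_S^{\mathrm{coh}}(\cN,N_S)$ and $L_W^{\mathrm{coh}}(\eta,N_S)$ be the suprema
of the rates achievable with mean photon number at most $N_S$, for strong
locking over $\cN$ and for weak locking over the pure-loss channel,
respectively.

\begin{theorem}[Guha \textit{et al.} {\cite[Section~6]{G14}}]\label{thm:main}
For every channel $\cN$ with a single-mode input, every $\eta\in[0,1]$, and
every $N_S\geq0$,
\begin{align}
L_S^{\mathrm{coh}}(\cN,N_S)&\leq g(N_S)-\log(1+N_S),\label{eq:strong}\\
L_W^{\mathrm{coh}}(\eta,N_S)&\leq\max\{0,\,g(\eta N_S)-g((1-\eta)N_S)\}\nonumber\\
&\qquad+\big[g((1-\eta)N_S)-\log(1+(1-\eta)N_S)\big].\label{eq:weak}
\end{align}
\end{theorem}

By (\ref{eq:g}), the right side of (\ref{eq:strong}) and the square bracket in
(\ref{eq:weak}) lie between $0$ and $\log e$. Ref.~\cite{G14} identifies the
first term in (\ref{eq:weak}) with the private capacity by citing earlier work.
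That identification plays no role in our proof.

\section{Coherent-state protocols need a key almost as long as the message}
\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}, by way of a bound that holds at
every blocklength and every photon number.

\begin{theorem}\label{thm:key}
If $b>0$, then every protocol satisfying Definition~\ref{def:protocol} has
\[
|\cK|\geq\left(1-\tfrac{3}{2}\varepsilon\right)|\cM| .
\]
\end{theorem}

\begin{proof}
Let $X\equiv\alpha_{M,K}$ be the transmitted amplitude, and fix one of its
finitely many values $\alpha$. By linear independence, there is a unit vector
$|\phi\rangle$ that is orthogonal to $|\sqrt b\,\alpha'\rangle$ for every other
value $\alpha'$ of $X$, but not to $|\sqrt b\,\alpha\rangle$. Let Eve measure
$\{|\phi\rangle\langle\phi|,\,I-|\phi\rangle\langle\phi|\}$. The probability
that the message is $m$ and that she obtains the first outcome is
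$p_{M,X}(m,\alpha)\,|\langle\phi|\sqrt b\,\alpha\rangle|^2$. So this outcome can
occur, and her posterior given it is $p_{M|X}(\cdot|\alpha)$. By
(\ref{eq:secure}),
\begin{equation}
\sum_m\left|p_{M|X}(m|\alpha)-\frac{1}{|\cM|}\right|\leq\varepsilon
\qquad\text{for every value $\alpha$ of $X$.}\label{eq:cipher}
\end{equation}

Now put $f(m,\alpha)\equiv\max_k\langle\alpha|F_{m,k}|\alpha\rangle\in[0,1]$.
Then
\begin{align*}
1-\varepsilon
&\leq\sum_\alpha p_X(\alpha)\sum_m p_{M|X}(m|\alpha)\,f(m,\alpha)\\
&\leq\frac{\varepsilon}{2}+\sum_\alpha p_X(\alpha)\,\frac{1}{|\cM|}\sum_m f(m,\alpha)\\
&\leq\frac{\varepsilon}{2}+\frac{|\cK|}{|\cM|}.
\end{align*}
The first inequality comes from (\ref{eq:correct}). The second comes from
(\ref{eq:cipher}), since the means of a $[0,1]$-valued function under two
distributions differ by at most half their $\ell_1$ distance. The third holds
because
$\sum_m f(m,\alpha)\leq\sum_{k}\sum_m\langle\alpha|F_{m,k}|\alpha\rangle=|\cK|$.
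\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $b>0$ and $\varepsilon\leq1/3$, then Theorem~\ref{thm:key} gives
$nR\leq1+\log|\cK|=o(n)$. Hence
\[
L_S^{\mathrm{coh}}(\cN,N_S)=0,
\qquad
L_W^{\mathrm{coh}}(\eta,N_S)=0\quad\text{for }\eta<1,
\]
and the bounds follow because their right sides are nonnegative.

Only weak locking with $\eta=1$ remains. Here (\ref{eq:weak}) reads
$L_W^{\mathrm{coh}}\leq g(N_S)$, which is the standard limit on communication
with no secrecy requirement \cite{YO93}. Explicitly, if $\hat M$ is Bob's
estimate and $\bar\rho$ is the average input state, then
\[
(1-\varepsilon)nR-1\leq I(M;\hat M|K)\leq H(\bar\rho)\leq n\,g(N_S).
\]
The first inequality is Fano's. The second is the Holevo bound for each key,
followed by concavity of the entropy. The third holds because thermal states
maximize entropy at a given mean photon number.
\end{proof}

\begin{remark}
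A vanishing weak locking capacity is consistent with a positive private
capacity. Wiretap codes randomize the codeword with a linear number of private
bits, which Definition~\ref{def:protocol} does not allow. A sublinear number of
private random bits makes no difference, since they can be appended to the key.
The result is also consistent with the coherent-state protocols of Lupo and
Lloyd \cite{LL15}, which consume key at a positive rate.
\end{remark}

\section{Security against heterodyne detection already forces zero rate}
\label{sec:het}

The outcome used in the proof of Theorem~\ref{thm:key} may be extremely rare.
The proof in Ref.~\cite{G14} uses (\ref{eq:secure}) only through the fact that
Eve's heterodyne information is small. In this section we give a direct proof
under that weaker assumption, again for $b>0$.

The idea is to estimate one average over pairs of codewords in two ways. Bob can
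decode only if the codewords are spread out in phase space, whereas Eve stays
ignorant only if they cluster. The first estimate uses the standard device of
dominating weighted signal states by a single operator \cite{YKL75}. The second
is the classical fact that the cutoff rate does not exceed the mutual
information \cite{Gal65}; see also Refs.~\cite{HO97,KT17}. We prove both.

\begin{theorem}\label{thm:het}
Let $b>0$. Consider any coherent-state codewords $|\alpha_{m,k}\rangle$ and
decoders with success probability $P>0$, and let $Y$ be the outcome of
heterodyne detection on Eve's state. Then for every $s\geq1$,
\begin{equation}
\log(P|\cM|)\leq n\log\left(1+\frac1s\right)
+\frac{4s}{bP}\,\big[I(M;Y)+\log|\cK|\big].\label{eq:het}
\end{equation}
\end{theorem}

\begin{proof}
Write $x=(m,k)$. The distribution of $x$ given that Bob succeeds is
\[
q_x\equiv\frac{\langle\alpha_x|F_x|\alpha_x\rangle}{P|\cM||\cK|}.
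\]
We bound
$Z(t)\equiv\sum_{x,x'}q_xq_{x'}\,e^{-t|\alpha_x-\alpha_{x'}|^2}$
from above and from below.

\textit{Bob's side.} Let $\hat N$ be the total photon number and
$T\equiv(1+s)^{-\hat N}$, so that $\Tr T=(1+1/s)^n$. The Poisson generating
function gives $\Vert T^{-1/2}|\alpha\rangle\Vert^2=e^{s|\alpha|^2}$. By
Cauchy--Schwarz,
$|\langle\psi|\alpha\rangle|^2\leq e^{s|\alpha|^2}\langle\psi|T|\psi\rangle$
for every vector $|\psi\rangle$. Displacing by any $c\in\mathbb{C}^n$, we obtain
\[
e^{-s|\alpha-c|^2}\,|\alpha\rangle\langle\alpha|\leq T_c
\qquad\text{for all }\alpha,
\]
where $T_c$ is the displaced copy of $T$. Since $\sum_xF_x=|\cK|\,I$, it follows
that
\[
\sum_xq_x\,e^{-s|\alpha_x-c|^2}
\leq\frac{\sum_x\Tr\{F_xT_c\}}{P|\cM||\cK|}=\frac{(1+1/s)^n}{P|\cM|}.
\]
Averaging over $c=\alpha_{x'}$ with weights $q_{x'}$ gives
\begin{equation}
Z(s)\leq\frac{(1+1/s)^n}{P|\cM|}.\label{eq:upper}
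\end{equation}

\textit{Eve's side.} Let $p_x(y)=\pi^{-n}e^{-|y-\sqrt b\,\alpha_x|^2}$ be the
density of $Y$ given $x$, and let $\bar p$ be the unconditional density of $Y$.
Then
\begin{equation}
Z(b/4)=\int\Big(\sum_xq_x\sqrt{p_x}\Big)^2
\geq\Big(\sum_xq_x\int\sqrt{p_x\,\bar p}\Big)^2
\geq2^{-\sum_xq_xD(p_x\Vert\bar p)}
\geq2^{-I(MK;Y)/P}.\label{eq:lower}
\end{equation}
The equality is the Gaussian integral
$\int\sqrt{p_xp_{x'}}=e^{-b|\alpha_x-\alpha_{x'}|^2/4}$. The first inequality is
Cauchy--Schwarz against the unit vector $\sqrt{\bar p}$. The second is Jensen's
inequality for the mean of $\sqrt{\bar p(y)/p_x(y)}$ under the law $q_xp_x(y)$.
The third holds because $q_x\leq1/(P|\cM||\cK|)$, while $I(MK;Y)$ is the uniform
average of the nonnegative numbers $D(p_x\Vert\bar p)$.

Finally, $4s/b\geq1$, so Jensen's inequality gives $Z(s)\geq Z(b/4)^{4s/b}$. We
insert (\ref{eq:upper}) and (\ref{eq:lower}), take logarithms, and use
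$I(MK;Y)\leq I(M;Y)+\log|\cK|$ to arrive at (\ref{eq:het}).
\end{proof}

\begin{corollary}\label{cor:zero}
Suppose that (\ref{eq:secure}) in Definition~\ref{def:protocol} is replaced by
the condition $I(M;Y)\leq\varepsilon n$, for heterodyne detection alone. Then
$L_S^{\mathrm{coh}}=0$, and $L_W^{\mathrm{coh}}=0$ for $\eta<1$. In particular,
Theorem~\ref{thm:main} remains true.
\end{corollary}

\begin{proof}
Divide (\ref{eq:het}) by $n$, let $n\to\infty$, and then let
$\varepsilon,\delta\to0$. Every achievable rate is at most $\log(1+1/s)$, and
$s$ is arbitrarily large. The argument for $\eta=1$ in Section~\ref{sec:proof}
did not use security.
\end{proof}

\begin{remark}
The corollary covers the accessible-information criterion. It also covers the
criterion proposed by Winter \cite{W17}, which up to a factor of two asks for
(\ref{eq:secure}) on average over $y$. Indeed, a distribution on $\cM$ at
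$\ell_1$ distance $d$ from uniform has entropy at least $(1-d/2)\log|\cM|-1$
\cite{A07}, so the averaged criterion implies
$I(M;Y)\leq1+\varepsilon nR/2$.
\end{remark}

\begin{remark}
De Palma, Trevisan, and Giovannetti proved that thermal states minimize the
Wehrl entropy at fixed von Neumann entropy, for any number of modes
\cite[Theorem~9]{DTG17}, building on the one-mode case \cite{DP18}. For $b=1$
their theorem implies $H(\bar\rho)\leq n\,g(2^{I(MK;Y)/n}-1)$, from which the
strong locking part of Corollary~\ref{cor:zero} can also be deduced. We have not
seen this consequence stated. The proof above avoids that extremality theorem.
\end{remark}

\section{Conclusion}

We have derived the coherent-state bounds of Ref.~\cite{G14} from linear
independence and Shannon's count. When the codeword is a coherent state fixed by
the message and a sublinear key, and Eve receives a fixed nonzero fraction of
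the light, no positive locking rate is achievable. This stays true if Eve is
limited to heterodyne detection and is allowed a sublinear amount of
information.

Two questions remain. Theorem~\ref{thm:het} shows that a positive locking rate
requires a positive key rate, but we have not determined the optimal trade-off
between them under the accessible-information criterion. It would also be
interesting to know whether the bounds in the appendix are achievable under that
criterion, when the sender has private randomness at a linear rate.

\appendix

\section{Encodings into mixtures of coherent states}

Winter drew attention to statistical mixtures of coherent states in connection
with these bounds \cite{W17}. Such encodings lie outside
Definition~\ref{def:protocol}. This appendix treats them with the
relative-entropy comparison of Ref.~\cite{G14}. The change is that we apply the
comparison to all $n$ modes at once, and to Bob and Eve together. This removes
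both the additivity theorem and the appeal to the quantum capacity.

Let Alice draw the amplitude $X$ from an arbitrary distribution depending on
$(M,K)$, with $\mathbb{E}|X|^2\leq nN_S$. Set $(u,v)=(1,1)$ for strong locking,
and $(u,v)=(\eta,\min\{\eta,1-\eta\})$ for weak locking over the pure-loss
channel. Bob's state is obtained by processing $|\sqrt u\,X\rangle$. Let $Y$ be
the outcome of heterodyne detection on $|\sqrt v\,X\rangle$. Eve can produce
$Y$, because $v\leq b$.

\begin{proposition}
If Bob's error probability is at most $\varepsilon$, then
\[
(1-\varepsilon)\log|\cM|\leq n\big[g(uN_S)-\log(1+vN_S)\big]+I(M;Y)+\log|\cK|+1 .
\]
\end{proposition}

\begin{proof}
Let $C$ be a system in the state $|\sqrt u\,X\rangle$. Denote its average state
by $\sigma$, and its state given $M=m$ by $\sigma_m$. All entropies below are
finite because the mean photon number is finite. Fano's inequality, the Holevo
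bound, and the chain rule give
\[
(1-\varepsilon)\log|\cM|-1\leq I(M;CK)\leq I(M;C)+\log|\cK| .
\]
If $uN_S=0$, then $I(M;C)=0$ and $vN_S=0$, and we are done. Otherwise, let
$\Phi$ be the measurement that attenuates by $v/u\leq1$ and then heterodynes. It
turns $C$ into $Y$. The Holevo bound, which is valid for continuous ensembles
\cite{YO93}, gives
\[
H(\sigma_m)\geq I(X;Y|M=m)=h(Y|M=m)-n\log(\pi e),
\]
where $h$ is the differential entropy. Hence
\[
I(M;C)\leq I(M;Y)+\big[H(\sigma)-h(Y)+n\log(\pi e)\big].
\]

Let $\tau$ be the $n$-mode thermal state with $uN_S$ photons per mode. Then
\[
-\log\tau=n\log(1+uN_S)+\hat N\log\left(1+\frac{1}{uN_S}\right),
\]
and $\Phi(\tau)$ is the centered circular Gaussian with variance $1+vN_S$ per
mode. A measurement cannot increase relative entropy \cite{L75}, so
$D(\Phi(\sigma)\Vert\Phi(\tau))\leq D(\sigma\Vert\tau)$. Writing
$\mathbb{E}|X|^2=nN'$, we have $\Tr\{\sigma\hat N\}=nuN'$ and
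$\mathbb{E}|Y|^2=n(1+vN')$, and this inequality becomes
\[
\frac{H(\sigma)-h(Y)}{n}+\log(\pi e)
\leq\log\frac{1+uN_S}{1+vN_S}+uN'\log\left(1+\frac{1}{uN_S}\right)
+\frac{v(N_S-N')}{1+vN_S}\log e .
\]
The right side is nondecreasing in $N'$, since
\[
u\ln\left(1+\frac{1}{uN_S}\right)\geq\frac{u}{1+uN_S}\geq\frac{v}{1+vN_S}.
\]
At $N'=N_S$ it equals $g(uN_S)-\log(1+vN_S)$.
\end{proof}

With a sublinear key and $I(M;Y)\leq\varepsilon n$, achievable rates are
therefore at most $g(uN_S)-\log(1+vN_S)$. For strong locking this is
(\ref{eq:strong}). For weak locking it equals the right side of (\ref{eq:weak})
when $\eta\geq1/2$. It is no larger than that right side when $\eta<1/2$,
because $x\log(1+1/x)$ is increasing.

\end{document}
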